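# Copula Gaussian graphical models for discretely observed functional data: the price of unknown marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional copula Gaussian graphical model, unknown monotone transformations act on Karhunen-Loeve scores that are never observed. We ask what these transformations cost when $n$ subjects are each measured with noise at $N$ time points. For twice differentiable curves and $N$ at least a fixed power of $n$, we show that the minimax rate for the leading latent correlations is $n^{-1/2}+(N\log n)^{-1}$. Root-$n$ estimation therefore needs order $\sqrt n/\log n$ points per curve, whereas about $n^{1/4}$ suffice in the Gaussian model. We also find the exact rate for smooth score distributions. Finally, two random points per curve identify the whole model, but for bounded $N$ the sample size needed to detect an edge of strength $\Delta$ is exponential in a power of $1/\Delta$.

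**Keywords:** Conditional independence; Deconvolution; Karhunen-Loeve expansion; Minimax rate; Phase transition; Sparse functional data.

## 1 Introduction

Graphical models with function-valued vertices were developed by Zhu et al. (2016), Li and Solea (2018), and Qiao et al. (2019). Solea and Li (2022) introduced the functional copula Gaussian graphical model (FCGGM), in which the Karhunen-Loeve scores become jointly Gaussian after unknown increasing transformations. They obtained convergence rates for completely observed curves and left discrete observation to future work.

Two lines of research suggest that discrete observation should cause little trouble. For scalar data, ranks estimate a Gaussian copula at the same rate as a Gaussian model (Liu et al., 2012; Xue and Zou, 2012). For functional data, a bounded number of random points per curve gives polynomial rates for the covariance (Yao et al., 2005), and about $n^{1/4}$ points give the root-$n$ rate for twice differentiable curves (Hall et al., 2006; Zhang and Wang, 2016). See Qiao et al. (2020) for such transitions in Gaussian graphical models, and Bourarach et al. (2026) for recent minimax results on principal components.

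In this paper we ask whether the copula changes the number of points that a curve needs. It does, and we determine by how much. The reason is that a rapidly oscillating increasing transformation, once blurred by measurement error, looks like the addition of an independent variable to a score. Such an addition changes the graph, while an increasing transformation does not. To attain the resulting lower bound we must dispense with ranks of estimated scores, which are not uniformly consistent however fast $N$ grows. We instead fit the copula to deconvolved distribution functions in the $L_{1/2}$ quasi-norm.

The closest work we know on the effect of noise is Kitagawa et al. (2018), who gave small-noise bias corrections for rank correlations under smoothness assumptions. We know of no earlier minimax rate for the present problem, even for scalar data. Several of our tools are classical:

- The identification argument follows the idea of Kotlarski (1967), extended to finitely many factors by Bonhomme and Robin (2010).
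- The estimator uses deconvolution kernels (Stefanski and Carroll, 1990; Fan, 1991) and the principle of tetrachoric correlation. Its bias under smoothness is handled by a convolution argument as in Giné and Nickl (2008).
- The lower bound combines the idea behind Sheppard's corrections, that rounding resembles independent noise (Widrow and Kollár, 2008), with moment matching (Cai and Low, 2011). The difficulty of separating a Gaussian component from an unknown law also appears in Butucea and Matias (2005).

Sections 2 and 3 give the model and its identifiability. Sections 4 and 5 give the estimator and the rates, and Section 6 discusses what remains open. The proofs are in the Supplementary Material after the references.

## 2 Discretely observed copula Gaussian random functions

Let $X=(X^1,\dots,X^p)$ be centered random functions on $[0,1]$ with continuous paths and $E\|X^i\|_\infty^2<\infty$. Unmarked norms of functions are those of $L_2[0,1]$, and norms of operators are operator norms. Write the Karhunen-Loeve expansion as
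$$X^i=\sum_r\zeta^i_r\phi^i_r,\qquad \operatorname{var}(\zeta_r^i)=\lambda^i_r,\qquad \lambda_1^i\ge\lambda_2^i\ge\cdots,$$
where the sum runs over the nonzero eigenvalues. Let $F_r^i$ be the distribution function of $\zeta_r^i$.

**Definition 1** (Solea and Li, 2022). *$X$ is copula Gaussian if the $F_r^i$ are continuous and the normal scores $\eta_r^i=\Phi^{-1}\{F_r^i(\zeta_r^i)\}$ are jointly Gaussian and independent within each vertex.*

For $i\ne j$, let $\rho^{ij}_{rq}=\operatorname{corr}(\eta^i_r,\eta^j_q)$ and
$$R_{ij}=\sum_{r,q}\rho^{ij}_{rq}\,\phi^i_r\otimes\phi^j_q .$$
Let $R^{(m)}_{ij}$ be the part of this sum with $r,q\le m$. Put $R_{ii}=I$, $R=\{R_{ij}\}$ and, when the inverse exists, $\Theta=R^{-1}$. Under the conditions of Solea and Li, the edges of the conditional independence graph are the nonzero off-diagonal blocks of $\Theta$. We use this only when $R_{ij}=R_{ij}^{(m)}$ for all $i\neq j$, where it is the usual fact about Gaussian vectors.

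For independent copies $X_1,\dots,X_n$ of $X$, we observe
$$Y^i_{ua}=X^i_u(t_{ua})+\sigma\varepsilon^i_{ua},\qquad a=1,\dots,N. \tag{2.1}$$
The errors are i.i.d. $N(0,1)$, $\sigma>0$ is known, and curves, times and errors are independent. In the *grid design*, $t_{ua}=(a-1/2)/N$. In the *random design*, the times are i.i.d. uniform.

Fix integers $p\ge3$ and $m,s\ge1$, and a constant $M$ that is large enough in terms of $m$ and $s$. Let $\|x\|_{(s+1)}=\max_{0\le l\le s+1}\|x^{(l)}\|_\infty$.

**Definition 2.** *$\mathcal P_s$ is the class of copula Gaussian laws such that, for all $i$ and all $r\le m$:*

1. *$E\|X^i\|_{(s+1)}^4\le M$;*
2. *$\lambda^i_r-\lambda^i_{r+1}\ge1/M$ and $R\ge I/M$;*
3. *if $s\ge2$, the first $s$ derivatives of $F_r^i$ are bounded by $M$.*

*$\mathcal P_s^*$ is the subclass in which $E\exp(\|X^i\|^2_{(s+1)}/M)\le2$ for all $i$.*

The main case is $\mathcal P_1$, where the score distributions need not have densities. The expansions may be infinite in all cases. Condition 2 implies $|\rho^{ij}_{rq}|\le1-1/M$. Below, $c$ and $C$ denote positive constants depending only on $p,m,s,M,\sigma$.

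**Lemma 1.** *There is $\epsilon>0$, depending only on $M$, such that $2\epsilon\le F^i_r(x)\le1-2\epsilon$ for every law in $\mathcal P_s$, every $r\le m$ and every $|x|\le\epsilon$.*

## 3 Identifiability

Let $\Psi_\rho$ be the bivariate Gaussian copula, extended to $\mathbb R^2$ by clipping its arguments to $[0,1]$. By Hoeffding's identity (Lehmann, 1966), two scores with distribution functions $F,G$ and latent correlation $\rho$ have covariance
$$\Gamma(\rho;F,G)=\iint[\Psi_\rho\{F(x),G(y)\}-F(x)G(y)]\,dx\,dy. \tag{3.1}$$
So covariances determine the latent correlations once the score distributions are known. Independence of the scores within a curve allows these distributions to be recovered from pairs of measurements.

**Theorem 1.** *Consider the copula Gaussian laws whose nonzero eigenvalues are distinct within each vertex, and whose scores each have a moment generating function finite near zero. Within this class, under the random design with $N=2$, the distribution of one subject's data determines the law of $X$, and hence its graph.*

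One point is not enough. It cannot distinguish a constant $N(0,1)$ curve from a stationary Ornstein-Uhlenbeck process with variance one.

## 4 Estimation

We first show why ranking the estimated scores does not suffice.

**Example 1.** Take two constant curves with values $\operatorname{sgn}(Z_i)+Z_i/N$, where $Z_1,Z_2$ are jointly standard normal with correlation $\rho$. Averaging the measurements adds an error $\sigma N^{-1/2}e_i$ with $e_i\sim N(0,1)$. As $N\to\infty$, the probability integral transforms of the averages tend to $\{1(Z_i>0)+\Phi(e_i)\}/2$. Their correlation is $3\arcsin(\rho)/(2\pi)$. Applying the usual map $x\mapsto2\sin(\pi x/6)$, the ranked-score estimator converges as $n,N\to\infty$ to $2\sin\{\arcsin(\rho)/4\}$. This is about $\rho/2$ for small $\rho$. $\square$

### 4.1 Empirical Karhunen-Loeve expansion

Divide $[0,1]$ into $k_N=\lceil N^{(2s+1)/(2s+2)}\rceil$ equal cells. Let $\mathcal S$ be the space of functions that are polynomials of degree at most $s$ on each cell, and let $\Pi$ be the projection onto $\mathcal S$. Call subject $u$ *regular* if
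$$N^{-1}\textstyle\sum_a x(t_{ua})^2\ge\|x\|^2/2\quad\text{for all }x\in\mathcal S .$$

Fit each curve of a regular subject by least squares in $\mathcal S$, and use the fit $0$ for other subjects. Given the times, the noise in a fit is Gaussian with known covariance at most $\tau^2\Pi$, where $\tau^2=2\sigma^2/N$. Add independent Gaussian noise to make this covariance exactly $\tau^2\Pi$, and call the result $\tilde X^i_u$.

Split the subjects into two halves. Let $\hat\phi^i_1,\dots,\hat\phi^i_m\in\mathcal S$ be the leading eigenfunctions of the average of $\tilde X^i_u\otimes\tilde X^i_u$ over the first half. For the second half, put $\hat\zeta^i_{ur}=\langle\tilde X^i_u,\hat\phi^i_r\rangle$. (If $\dim\mathcal S<m$, simply estimate $R_{ij}^{(m)}$ by $0$.)

### 4.2 Deconvolved distribution functions

Fix a kernel $K$ whose Fourier transform $K^*$ is real, smooth, even, supported in $[-1,1]$ and equal to one near zero. Let
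$$b^2=4s\tau^2/\log n .$$
Let $K^\#$ have Fourier transform $K^*(bz)e^{\tau^2z^2/2}$, and put $S(x)=\int_{-\infty}^xK^\#$. For given $i\neq j$ and $r,q\le m$, define
$$\hat F(x)=E_nS(x-\hat\zeta^i_r),\qquad \hat G(y)=E_nS(y-\hat\zeta^j_q),$$
$$\hat H(x,y)=E_n\{S(x-\hat\zeta^i_r)S(y-\hat\zeta^j_q)\},$$
where $E_n$ averages over the second half.

### 4.3 Fitting the copula

Let $Q=[-\epsilon,\epsilon]^2$. Fix a smooth function $w$ that is positive in the interior of $Q$ and zero elsewhere. Define
$$D_1(g)=\Big(\iint_Q|g|^{1/2}\Big)^2,\qquad D_s(g)=\Big|\iint wg\Big|\quad(s\ge2).$$
Let $\hat\rho^{ij}_{rq}$ minimize $D_s\{\hat H-\Psi_\rho(\hat F,\hat G)\}$ over $|\rho|\le1-1/M$, and set
$$\hat R_{ij}=\sum_{r,q\le m}\hat\rho^{ij}_{rq}\,\hat\phi^i_r\otimes\hat\phi^j_q. \tag{4.1}$$

The exponent $1/2$ is what removes the need for smoothness. A near jump in a score distribution can cause a bias of order one on a strip of width $b$. This contributes $b$ to the $L_1$ norm but only $b^2$ to $D_1$.

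## 5 Convergence rates and their optimality

Throughout this section $n\ge4$. We begin with the upper bound.

**Theorem 2.** *Under either design, the estimator (4.1) satisfies*
$$\sup_{\mathcal P_s}E\|\hat R_{ij}-R^{(m)}_{ij}\|\le C\{n^{-1/2}+(N\log n)^{-s}+N^{-s-1/2}\}.$$

The last term comes from approximating the curves, and is dominated by the second when $N\ge(\log n)^{2s}$. The next theorem shows that the second term is unavoidable, even with known eigenfunctions and even if only the graph is wanted.

**Theorem 3.** *Let $L=1+\log n/\log(2N)$ and*
$$\ell_{n,N}=n^{-1/2}+L^{-s-4}(N\log n)^{-s}.$$
*For every $N\ge1$ there are $P_0,P_1\in\mathcal P_s^*$, with the same eigenfunctions and with $R_{ij}=R_{ij}^{(1)}$ for all $i\ne j$, such that:*

1. *$\Theta_{13}=0$ under $P_0$, and $\|\Theta_{13}\|\ge c\,\ell_{n,N}$ under $P_1$;*
2. *the two values of $R_{12}$ differ in norm by at least $c\,\ell_{n,N}$;*
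3. *for every design, the two distributions of the whole data set are within $1/2$ in total variation.*

**Corollary 1.** *Fix $\gamma>0$ and let $N\ge n^\gamma$. Under either design, with constants that also depend on $\gamma$,*
$$\inf_{\hat R_{12}}\sup_{\mathcal P_s}E\|\hat R_{12}-R_{12}^{(m)}\|\asymp r_{n,N}:=n^{-1/2}+(N\log n)^{-s}.$$
*Along any sequence $N=N_n$, the root-$n$ rate is attainable if and only if $N\gtrsim n^{1/(2s)}/\log n$.*

For bounded $N$, Theorem 3 excludes any rate faster than $(\log n)^{-2s-4}$. A logarithmic rate can be attained by making Theorem 1 quantitative.

**Theorem 4.** *Under the random design with $N\ge2$, there is an estimator $\check R_{ij}$ such that*
$$\sup_{\mathcal P_s^*}E\|\check R_{ij}-R_{ij}^{(m)}\|\le C\frac{\log\log n}{\sqrt{\log n}} .$$

We now turn to the graph. For $0<\Delta\le1$, let $\mathcal G_s(\Delta)$ consist of the laws in $\mathcal P_s^*$ with $R_{ij}=R^{(m)}_{ij}$ for all $i\ne j$ and $\|\Theta_{ij}\|\ge\Delta$ on every edge. Estimate the graph by inverting the estimated correlation operator and retaining the blocks of norm greater than $\Delta/2$. If the operator is singular, return the empty graph.

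**Corollary 2.** *(a) Under the conditions of Corollary 1, this procedure errs with probability at most $Cr_{n,N}/\Delta$ on $\mathcal G_s(\Delta)$. If $\Delta\le c\,r_{n,N}$, every procedure errs with probability at least $1/4$ for some law in this class.*

*(b) Fix $N\ge2$ and use the random design. Let $n(\Delta)$ be the least sample size at which some procedure errs with probability at most $1/5$ throughout $\mathcal G_s(\Delta)$. There is $c_N>0$ such that, for all small $\Delta$,*
$$\exp(c_N\Delta^{-1/(2s+4)})\le n(\Delta)\le\exp(\Delta^{-3}).$$

## 6 Discussion

Unknown marginal transformations do not affect the rate when the transformed variables are observed. In the FCGGM those variables must be reconstructed, and the transformations raise the number of points needed for root-$n$ estimation from about $n^{1/4}$ to $\sqrt n/\log n$. This is a worst-case statement, and Corollary 1 shows how much smoothness helps. No finite degree of smoothness restores a polynomial rate when $N$ is bounded.

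Three matters remain open. First, when $N=n^{o(1)}$ our bounds do not determine the power of the logarithm. Second, $m$ and $p$ are fixed. Estimating the full operator $R_{ij}$ adds the truncation error $\|R_{ij}-R_{ij}^{(m)}\|$, and we have not optimized over $m$. Third, the estimator uses Gaussian errors and knowledge of $\sigma$, $s$ and $M$. We have not studied adaptation or numerical performance.

## Supplementary Material

### S1 Preliminaries

**Proof of Lemma 1.** The score $\zeta$ is centered, with $E\zeta^2\ge1/M$ and $E\zeta^4\le M$. Hölder's inequality gives $E|\zeta|\ge M^{-2}$, so $E\zeta_+=E\zeta_-\ge M^{-2}/2$. By the Paley-Zygmund inequality, each of $\zeta_+$ and $\zeta_-$ exceeds $M^{-2}/4$ with probability bounded below in terms of $M$. $\square$

Write $\iota=\sqrt{-1}$ and $K_b=K(\cdot/b)/b$. A subscript $b$ on any other function denotes convolution with $K_b$ in each argument. The kernel $K$ decreases rapidly, integrates to one, and has vanishing moments of all positive orders. We use four facts.

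**(F1)** For $u,v\in(0,1)$ and $|\rho|<1$, $\partial_\rho\Psi_\rho(u,v)$ is the bivariate normal density at $(\Phi^{-1}u,\Phi^{-1}v)$ (Plackett, 1954). Hence $\Psi_\rho$ is nondecreasing in $\rho$, and $\partial_\rho\Psi_\rho\ge c$ on $[\epsilon,1-\epsilon]^2$ when $|\rho|\le1-1/M$.

**(F2)** $\Psi_\rho$ is 1-Lipschitz in each argument. For $|\rho|\le1-1/M$, $z_0\in[2\epsilon,1-2\epsilon]^2$ and all $z\in\mathbb R^2$,
$$|\Psi_\rho(z)-\Psi_\rho(z_0)-\nabla\Psi_\rho(z_0)\cdot(z-z_0)|\le C|z-z_0|^2 .$$
This follows from smoothness when $|z-z_0|\le\epsilon$, and from the Lipschitz property otherwise.

**(F3)** For a law in $\mathcal P_s$, suppose a compact self-adjoint operator is within $d\le1/(4M)$ of the covariance operator of $X^i$. Then its $m$ leading eigenvalues are within $d$ of the $\lambda_r^i$. Its corresponding eigenfunctions are, up to sign, within $Cd$ of the $\phi_r^i$ (Weyl's inequality; Davis and Kahan, 1970).

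**(F4)** Every distribution function satisfies $\int\{F(x+z)-F(x)\}\,dx=z$. Hence $\int|F_b-F|\le Cb$.

### S2 Proof of Theorem 1

Condition on the two times being $t,t'$. The expectations below are continuous in $(t,t')$, so they are determined everywhere. First,
$$E(Y_1^iY_2^j)=E\{X^i(t)X^j(t')\}.$$
This determines the eigenfunctions up to sign. After fixing signs, it determines all covariances between scores.

Fix a vertex and drop its index. The data also determine
$$\frac{\int E(Y_2e^{\iota zY_1})\phi_r(t')\,dt'}{E\,e^{\iota zY_1}}=\frac{E\{\zeta_re^{\iota zX(t)}\}}{E\,e^{\iota zX(t)}}$$
for $z$ near zero. Since $X(t)-\zeta_r\phi_r(t)$ is a function of the other scores, it is independent of $\zeta_r$. The ratio therefore equals $-\iota(\chi_r'/\chi_r)\{z\phi_r(t)\}$, where $\chi_r$ is the characteristic function of $\zeta_r$.

Taking $t$ with $\phi_r(t)\ne0$ determines $\chi_r$ near zero. This gives all moments of $\zeta_r$, and hence $F_r$ by the moment generating function assumption. By (F1), (3.1) is strictly increasing in $\rho$, so every $\rho^{ij}_{rq}$ is determined. The eigenfunctions, score distributions and latent correlations together determine the law of $X$. $\square$

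### S3 Proof of Theorem 2

**Lemma S1.** *Let $F,G$ be the distribution functions of two scores of order at most $m$ at different vertices of a law in $\mathcal P_s$, and let $H=\Psi_\rho(F,G)$ be their joint distribution function. Then*
$$D_s\{H_b-\Psi_\rho(F_b,G_b)\}\le Cb^{2s}.$$

*Proof.* Let $s=1$. Apply (F2) at $z_0=(F(x),G(y))$, both inside the convolution defining $H_b(x,y)$ and to $\Psi_\rho\{F_b(x),G_b(y)\}$. The constant and linear terms agree. With
$$V_F(x)=\int|K(z)|\{F(x-bz)-F(x)\}^2dz,$$
we have $(F_b-F)^2\le CV_F$, and therefore
$$|H_b-\Psi_\rho(F_b,G_b)|(x,y)\le C\{V_F(x)+V_G(y)\}.$$
Put $\pi_l=\int_{l-1\le|z|<l}|K|$. Monotonicity of $F$ and (F4) give
$$\int V_F^{1/2}\le\sum_{l\ge1}\pi_l^{1/2}\int\{F(x+lb)-F(x-lb)\}\,dx=2b\sum_{l\ge1}l\pi_l^{1/2}\le Cb .$$
The same holds for $G$, which proves the claim for $s=1$.

Let $s\ge2$. As $w$ is smooth and compactly supported,
$$\iint w(H_b-H)=\iint(w_b-w)H=O(b^{2s}).$$
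Also $\|F_b-F\|_\infty+\|G_b-G\|_\infty\le Cb^s$. By (F2), $\iint w\{\Psi_\rho(F_b,G_b)-H\}$ equals $\int h(F_b-F)$, plus a similar term in $G$, plus $O(b^{2s})$. Here
$$h(x)=\int w(x,y)\,\partial_1\Psi_\rho\{F(x),G(y)\}\,dy$$
has compact support and $s$ bounded derivatives. So $\psi(z)=\int h(x)F(x-z)\,dx$ has $2s$ bounded derivatives, $s$ from each factor. Hence
$$\int h(F_b-F)=\int K(z)\{\psi(bz)-\psi(0)\}\,dz=O(b^{2s}).\qquad\square$$

We now prove the theorem. The loss is bounded, so we may assume that $N$ exceeds any fixed constant. Put $e_{n,N}=n^{-1/2}+N^{-s-1/2}$.

*Step 1: the fitted curves.* Write $\tilde X^i=X^i+B^i+\Xi^i$, where $X^i+B^i$ is the fit to the noiseless values. Given the curves and times, the $\Xi^i$ are independent $N(0,\tau^2\Pi)$. They are therefore independent of $(X,B)$.

Piecewise Taylor expansion gives $x\in\mathcal S$ with $\|X^i-x\|_\infty\le k_N^{-s-1}\|X^i\|_{(s+1)}$. Least squares contracts the empirical norm. So, for a regular subject, the fit to $X^i-x$ has $L_2$ norm at most $\sqrt2\|X^i-x\|_\infty$. Hence
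$$\|B^i\|\le\beta\|X^i\|_{(s+1)},$$
where $\beta=3N^{-s-1/2}$ for regular subjects and $\beta=1$ otherwise. The variable $\beta$ depends only on the times.

In the cellwise orthonormal Legendre basis, the empirical Gram matrix is block diagonal. On the grid its blocks tend uniformly to the identity, because $N/k_N\to\infty$. For the random design, Bernstein's inequality applied to each entry bounds the probability of irregularity by $Ck_Ne^{-cN/k_N}$. In both cases $E\beta\le CN^{-s-1/2}$.

*Step 2: the eigenfunctions.* Since $\tau^2\dim\mathcal S\le C$, we have $E\|\tilde X^i\|^4\le C$. Let $\hat\Sigma^i$ be the first-half average of $\tilde X^i\otimes\tilde X^i$. As an estimator of the covariance operator of $X^i$, $\hat\Sigma^i-\tau^2\Pi$ has Hilbert-Schmidt variance at most $C/n$ and bias at most $CE\beta$. Subtracting $\tau^2\Pi$ does not change the eigenfunctions in $\mathcal S$ or their order. By (F3) and Markov's inequality,
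$$E\|\hat\phi^i_r-\phi^i_r\|\le Ce_{n,N}. \tag{S.1}$$
Here, given the first half, we choose the signs of the $\phi_r^i$ to match the estimates. This does not change $R^{(m)}_{ij}$.

*Step 3: the distribution functions.* Fix $i,j,r,q$, with $F,G,H,\rho$ as in Lemma S1. Condition on the first half. Then
$$\hat\zeta^i_r=\tilde\zeta^i_r+\tau e^i,\qquad \tilde\zeta^i_r=\langle X^i+B^i,\hat\phi^i_r\rangle,$$
and similarly at vertex $j$. The variables $e^i,e^j$ are independent standard normal, and are independent of $(X,B)$.

By construction, $E\,S(x-\tau e^i)=\int_{-\infty}^xK_b$. So the conditional mean of $\hat H$ is $\tilde H_b$, where $\tilde H$ is the distribution function of $(\tilde\zeta^i_r,\tilde\zeta^j_q)$. We have
$$\int|1(\tilde\zeta^i_r\le x)-1(\zeta^i_r\le x)|\,dx=|\tilde\zeta^i_r-\zeta^i_r|\le\|B^i\|+\|X^i\|\,\|\hat\phi^i_r-\phi^i_r\| .$$
With Step 1 and (S.1), this gives $E\iint_Q|\tilde H_b-H_b|\le Ce_{n,N}$.

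Let $\lambda=\tau^2/b^2=(\log n)/(4s)$. For $|z|\le1$, convexity gives $e^{\lambda z^2/2}-1\le z^2e^{\lambda/2}$. By Plancherel's theorem,
$$\int\{S(x)-1(x\ge0)\}^2dx=\frac b{2\pi}\int\frac{|K^*(z)e^{\lambda z^2/2}-1|^2}{z^2}\,dz\le Cbe^\lambda .$$
Thus $\int_{-\epsilon}^{\epsilon}S(x-z)^2dx\le C(1+be^\lambda)$ for every $z$. The conditional variance of $\hat H$, integrated over $Q$, is then at most $C(1+be^\lambda)^2/n$. Since $x\le1+x^{2s}$,
$$n^{-1/2}be^\lambda\le n^{-1/2}+b^{2s}.$$
The same arguments apply to $\hat F$ and $\hat G$. Hence
$$\mathcal E=\iint_Q\big(|\hat H-H_b|+|\hat F-F_b|+|\hat G-G_b|\big)$$
satisfies
$$E\mathcal E\le C(e_{n,N}+b^{2s}). \tag{S.2}$$

*Step 4: the correlation.* Both discrepancies satisfy
$$D_s(g_1\pm g_2)\le2D_s(g_1)+2D_s(g_2),\qquad D_s(g)\le C\iint_Q|g|.$$
Lemma S1 and the Lipschitz property give $D_s\{\hat H-\Psi_\rho(\hat F,\hat G)\}\le C(b^{2s}+\mathcal E)$. Since $\hat\rho$ is a minimizer, the function $g=\Psi_{\hat\rho}(\hat F,\hat G)-\Psi_\rho(\hat F,\hat G)$ satisfies
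$$D_s(g)\le C(b^{2s}+\mathcal E).$$

Suppose $b+\mathcal E$ is below a small constant. By Lemma 1, (F4) and Markov's inequality, each of $\hat F,\hat G$ lies in $[\epsilon,1-\epsilon]$ on at least half of $[-\epsilon,\epsilon]$. By (F1), $g$ does not change sign, and $|g|\ge c|\hat\rho-\rho|$ on at least a quarter of $Q$. So $D_s(g)\ge c|\hat\rho-\rho|$, and
$$|\hat\rho-\rho|\le C(b^{2s}+\mathcal E).$$
If $b+\mathcal E$ exceeds that constant, this bound is trivial. Combining it with (S.1), (S.2) and $b^2\asymp(N\log n)^{-1}$ proves the theorem. $\square$

### S4 Proof of Theorem 3

Let $U$ be uniform on $[0,2\pi]$ and let $Z_0$ be standard normal, independent of each other and of all other variables.

**Lemma S2.** *Let $J\ge1$ be an integer, $v=J^{-s-4}/4$ and $g_1=\sin$. There is a smooth, odd, $2\pi$-periodic function $g_0$ such that $g_0(U)$ and $g_1(U)+\sqrt vZ_0$ have the same first $J$ moments. Moreover $|g_0|\le1$, $|g_0'|\le2$, and the first $s$ derivatives of $g_0$ are bounded in terms of $s$ alone.*

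*Proof.* Let $T_k$ be the Chebyshev polynomials, and put $c_k=E\,T_k(\sin U+\sqrt vZ_0)$. By symmetry $c_k=0$ for odd $k$. Markov's polynomial inequality states that $\|P'\|_\infty\le k^2\|P\|_\infty$ on $[-1,1]$ when $\deg P\le k$. Thus $|T_k^{(2l)}|\le k^{4l}$ on $[-1,1]$. Since $E\,T_k(\sin U)=0$, Taylor expansion gives, for $1\le k\le J$,
$$|c_k|\le\sum_{l\ge1}\frac{(vk^4/2)^l}{l!}\le vk^4 .$$

Define
$$W(\theta)=\int_0^\theta\Big\{1+2\sum_{k=1}^Jc_kT_k(\sin y)\Big\}dy .$$
Because $T_k(\sin y)=\cos\{k(\pi/2-y)\}$, the function $W'-1$ and its first $s-1$ derivatives are bounded by $2vJ^{s+4}=1/2$. Also $W$ is odd and $W(\theta+2\pi)=W(\theta)+2\pi$. So $g_0=\sin\circ W^{-1}$ has the stated regularity.

The variable $W^{-1}(U)$ has density $W'/(2\pi)$ on $[0,2\pi]$. Orthogonality of the cosines gives $E\,T_k\{g_0(U)\}=c_k$ for $1\le k\le J$, which matches the moments. $\square$

*Step 1: the two laws.* For a large constant $C_1$, set
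$$J=\lceil4L\rceil,\qquad \omega=C_1\sqrt{N\log n},\qquad a=\omega^{-s}/4,\qquad\delta=a^2v .$$
For $j=0,1$, let $f_j(x)=x+ag_j(\omega x)$. These functions are odd, satisfy $1/2\le f_j'\le3/2$, and have derivatives of orders $1,\dots,s$ bounded in terms of $s$.

Let $(Z_1,Z_2,Z_3)$ be jointly standard normal with correlations $\rho_{12}=\rho_{23}=1/2$ and $\rho_{13}=1/4$. Let $Z_4,\dots,Z_p$ be further independent standard normal variables. Put $\zeta^i_1=Z_i$ for $i\ne2$, and
$$\zeta^2_1=f_0^{-1}(Z_2)\ \text{ under }P_0,\qquad \zeta^2_1=f_1^{-1}(Z_2+\sqrt\delta Z_0)\ \text{ under }P_1 .$$
Under both laws let
$$X^i(t)=\zeta^i_1+\sum_{r\ge2}2^{-r}\eta^i_r\sqrt2\cos\{\pi(r-1)t\},$$
where the $\eta^i_r$, $r\ge2$, are new independent standard normal variables.

The first scores are centered and uniformly sub-Gaussian, with variances at least $4/9$. Their distribution functions have $s$ bounded derivatives, and $R\ge I/6$. So both laws belong to $\mathcal P_s^*$.

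Under $P_0$, $\rho_{13}=\rho_{12}\rho_{23}$, so $\Theta_{13}=0$. Under $P_1$, the latent correlations are $\rho_{12}=\rho_{23}=1/(2\sqrt{1+\delta})$ and $\rho_{13}=1/4$. Thus $\rho_{12}$ changes by at least $\delta/8$. A correlation matrix has determinant at most one, so under $P_1$
$$\|\Theta_{13}\|\ge|\rho_{12}\rho_{23}-\rho_{13}|\ge\delta/8 .$$
Finally, $\delta\ge cL^{-s-4}(N\log n)^{-s}$.

*Step 2: reduction to one variable.* Let $\bar\varepsilon$ be the average of a subject's errors at vertex 2, and let $\bar Y=\zeta_1^2+\sigma\bar\varepsilon$. The centered errors are independent of $\bar\varepsilon$. So the subject's data can be generated from $(Z_1,Z_3,\bar Y)$ by a randomization that is the same under both laws. It suffices to compare the conditional laws of $\bar Y$ given $(Z_1,Z_3)$.

Put $\mu=2(Z_1+Z_3)/5$, $\kappa_0^2=3/5$ and $\kappa_1^2=3/5+\delta$. Under $P_j$, the conditional distribution function of $\zeta_1^2$ is $A(x,\omega x)$, where
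$$A(x,\theta)=\Phi\Big\{\frac{x+ag_j(\theta)-\mu}{\kappa_j}\Big\}=\sum_{k\in\mathbb Z}A_k(x)e^{\iota k\theta}.$$
This Fourier series converges uniformly in $(x,\theta)$. Its constant term $A_0$ is the distribution function of $N(\mu,\kappa_j^2)$ minus an independent copy of $ag_j(U)$.

*Step 3: the noise removes the oscillation.* Let $\varphi_h$ be the $N(0,h^2)$ density. For $k\ne0$,
$$A_k(x)=\frac1{2\pi}\int_0^{2\pi}e^{-\iota k\theta}\int_0^{ag_j(\theta)}\varphi_{\kappa_j}(x+y-\mu)\,dy\,d\theta .$$
This is a combination of translates of $\varphi_{\kappa_j}$ with total absolute weight at most $a$. Completing the square gives, for all real $y,z$,
$$\big\|\{\varphi_\kappa(\cdot-y)e^{\iota z\,\cdot}\}*\varphi_h\big\|_{L_1}=\exp\Big\{-\frac{z^2\kappa^2h^2}{2(\kappa^2+h^2)}\Big\}.$$

Take $h^2=\sigma^2/(2N)$. The conditional density of $\bar Y$ is the convolution of $x\mapsto A(x,\omega x)$ with $\varphi_h*\varphi_h'$, and $\|\varphi_h'\|_{L_1}\le1/h$. Replacing $A(x,\omega x)$ by $A_0(x)$ therefore changes this density in $L_1$ by at most
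$$\frac ah\sum_{k\ne0}e^{-ck^2\omega^2/N}\le n^{-2}, \tag{S.3}$$
provided $C_1$ is large enough.

*Step 4: moment matching.* Apart from the shift $\mu$, the two functions $A_0$ have densities $\varphi_{\kappa_0}*\nu_0$ and $\varphi_{\kappa_0}*\nu_1$. Here $\nu_0$ is the law of $-ag_0(U)$, and $\nu_1$ is the law of $-a\{g_1(U)+\sqrt vZ_0\}$.

By Lemma S2, their first $J$ moments agree. Their $k$th absolute moments are at most $(2a)^k\sqrt{k!}$, since $E|Z_0|^k\le\sqrt{k!}$. Use the Hermite expansion
$$\varphi_\kappa(x-y)=\varphi_\kappa(x)\sum_{k\ge0}\frac{(y/\kappa)^k\,\mathrm{He}_k(x/\kappa)}{k!}$$
and the bound $E|\mathrm{He}_k(Z_0)|\le\sqrt{k!}$. For large $C_1$ we have $2a/\kappa_0\le(2N)^{-1/2}/2$, and so
$$\|\varphi_{\kappa_0}*(\nu_0-\nu_1)\|_{L_1}\le2\sum_{k>J}(2a/\kappa_0)^k\le(2N)^{-J/2}\le n^{-2}. \tag{S.4}$$
Convolution with the measurement error cannot increase this distance.

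By (S.3) for both laws and (S.4), the total variation distance for one subject is at most $3/(2n^2)$. For the whole sample it is at most $3/(2n)\le1/2$.

*Step 5: the parametric term.* Take instead $f_0(x)=f_1(x)=x$ and $\delta=c/\sqrt n$. The conditional laws of $\bar Y$ are then normal with equal means, and with variances that are at least $3/5$ and differ by $\delta$. The Kullback-Leibler divergence for the sample is at most $Cn\delta^2$. Pinsker's inequality gives total variation at most $1/2$ for small $c$. Choosing the construction with the larger $\delta$ proves the theorem. $\square$

### S5 Proof of Theorem 4

We may assume $n$ is large. Let $J=\lceil c_0\log n/\log\log n\rceil$ for a small constant $c_0$. Write $\Lambda$ for any quantity of the form $J^{CJ}$, with $C$ independent of $c_0$.

*Step 1: the estimator.* Use the first two measurements of each subject. Given their times $(t,t')$, consider the conditional expectations of $Y_1^iY_2^j$ and, at each vertex, of $Y_1^l$ and $Y_1^lY_2$ for $l\le J$. On $\mathcal P_s^*$ these functions of $(t,t')$ are $\Lambda$-Lipschitz, and the products have conditional second moments at most $\Lambda$.

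Divide $[0,1]^2$ into $k^2$ equal squares, with $k=\lceil n^{1/6}\rceil$. On each square, estimate each function by $k^2$ times the sample mean of the product multiplied by the indicator of the square. The bias is at most $\Lambda/k$, and the variance is at most $\Lambda k^2/n$. The expected maximum error over all squares and functions is therefore at most
$$\Lambda(k^{-1}+k^2n^{-1/2})\le\Lambda n^{-1/6}.$$

Choose $\bar P\in\mathcal P_s^*$ whose functions minimize the maximum distance to these estimates, up to $1/n$. Using a countable dense subset makes the choice measurable. Let $\check R_{ij}$ be $R_{ij}^{(m)}$ under $\bar P$, and mark all quantities under $\bar P$ with a bar. The maximum distance $d$ between the functions of $P$ and $\bar P$ satisfies $Ed\le\Lambda n^{-1/6}$. We claim that
$$\|\check R_{ij}-R_{ij}^{(m)}\|\le C\sqrt{(\log J)/J}+\Lambda d. \tag{S.5}$$
Taking expectations with $c_0$ small then proves the theorem. In proving (S.5) we may assume $d\le1/(4M)$.

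*Step 2: moments of the scores.* Fix a vertex and $r\le m$. The covariance kernels differ uniformly by at most $d$. By (F3) and the eigenvalue equation, after matching signs,
$$\|\phi_r\|_\infty+\|\bar\phi_r\|_\infty\le C,\qquad\|\phi_r-\bar\phi_r\|_\infty\le Cd .$$
For $2\le l\le J$, let $\gamma_l(t,t')$ be the conditional joint cumulant of $l-1$ copies of $Y_1$ and one copy of $Y_2$. Multilinearity and independence give
$$\int\gamma_l(t,t')\phi_r(t')\,dt'=\operatorname{cum}_l(\zeta_r)\,\phi_r(t)^{l-1}. \tag{S.6}$$

The formulas converting between moments and cumulants are sums over at most $J^J$ partitions, with coefficients at most $J!$. The orders of the factors in each term sum to at most $J$, and a factor of order $l$ is bounded by $(CJ)^{3l}$. These formulas are therefore $\Lambda$-Lipschitz on the relevant range. In particular, $|\gamma_l-\bar\gamma_l|\le\Lambda d$.

Evaluate (S.6) at a point where $|\phi_r(t)|\ge1$. It follows that the first $J$ cumulants of $\zeta_r$ and $\bar\zeta_r$, and hence their first $J$ moments, differ by at most $\Lambda d$.

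*Step 3: distributions of the scores.* Under both laws, the $l$th absolute moment of the score is at most $(C\sqrt l)^l$. By Taylor's theorem, the two characteristic functions differ by at most $|z|(\Lambda d+e^{-J})$ for $|z|\le c\sqrt J$. In this proof take $b=1/(c\sqrt J)$. Fourier inversion gives
$$\|F_b-\bar F_b\|_\infty\le\Lambda d+C\sqrt J\,e^{-J}.$$
With $x_J=C\sqrt{\log J}$, (F4) now yields
$$\int_{-x_J}^{x_J}|F-\bar F|\le CJ^{-1/2}+\Lambda d .$$

*Step 4: the latent correlations.* The integrand in (3.1) is bounded in absolute value by $\min(F,1-F,G,1-G)$. By the sub-Gaussian tails, the region outside $[-x_J,x_J]^2$ contributes at most $C/J$ when the constant in $x_J$ is large. The Lipschitz property in (F2) gives
$$|\Gamma(\bar\rho;F,G)-\Gamma(\bar\rho;\bar F,\bar G)|\le C\sqrt{(\log J)/J}+\Lambda d .$$
Also $|\Gamma(\rho;F,G)-\Gamma(\bar\rho;\bar F,\bar G)|\le Cd$, because these are the score covariances under the two laws. By Lemma 1 and (F1), $\Gamma(\cdot;F,G)$ increases at rate at least $c$ on $[-1+1/M,1-1/M]$. This bounds $|\rho-\bar\rho|$ by the right side of (S.5). Together with the eigenfunction bounds, it proves (S.5). $\square$

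### S6 Proofs of the corollaries

**Corollary 1.** By parts 2 and 3 of Theorem 3, every estimator has risk at least $c\,\ell_{n,N}$ under $P_0$ or $P_1$. If $N\ge n^\gamma$, then $L\le1+1/\gamma$ and $N^{-s-1/2}\le C(N\log n)^{-s}$, so this matches Theorem 2.

For the last assertion, take $\gamma=1/(4s)$. When $N\ge n^\gamma$, the claim follows from the exact rate. When $N<n^\gamma$, we have $\ell_{n,N}\ge cn^{-1/4}(\log n)^{-2s-4}$, which excludes the root-$n$ rate. $\square$

**Corollary 2.** If $\|\hat R-R\|\le1/(2M)$, then $\hat R$ is invertible and $\|\hat R^{-1}-\Theta\|\le2M^2\|\hat R-R\|$. An error in the graph therefore requires $\|\hat R-R\|\ge\Delta/(4M^2)$. Markov's inequality with Theorem 2 gives the upper bound in (a). The same argument with Theorem 4 and $n=\lfloor\exp(\Delta^{-3})\rfloor$ gives the upper bound in (b).

Under both laws of Section S4, the edges $(1,2)$ and $(2,3)$ have strength at least $1/4$. So both laws belong to $\mathcal G_s(\Delta)$ when $\Delta\le c\,\ell_{n,N}$. Their graphs differ and their data distributions are within $1/2$ in total variation, so every procedure errs with probability at least $1/4$ under one of them. This proves the lower bound in (a). For fixed $N$, $\ell_{n,N}$ is at least a constant multiple of $(\log n)^{-2s-4}$, which proves the lower bound in (b). $\square$
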